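# Exact inference for recurrent events through staggered risk sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimating functions for the regression of right-censored gap times on the history of a recurrent event process, when the errors have a common unknown distribution. These functions compare each gap with the other gaps in its class. Classes formed by event number can lose all the information, while a single class destroys the martingale structure. We characterize the partitions into classes that give an exact partial likelihood in finite samples, and show that some of them are asymptotically efficient. We then find the least information that an exact partition must lose. For $n$ subjects with a bounded number of events, and under a linear independence condition, it is asymptotic to $3(\pi^2AB^2n)^{1/3}$, with explicit constants $A$ and $B$. It is attained by staggering the subjects along a squared sine profile. As an application, we obtain tests that hold their level at every sample size and lose no local asymptotic power.

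**Contents.** 1 Introduction · 2 The model and basic assumptions · 3 Exact partitions · 4 The loss of information · 5 Tests and numerical illustration · 6 Comparisons and conclusion · Appendices A and B

## 1. Introduction

### 1.1. Background

In a study of recurrent events, such as menstrual cycles or asthma attacks, each subject contributes several complete gap times and a last one that is cut short by the end of follow-up. The authors of [11] and [3] model the mean and variance of each gap given the history of the subject, and impute the last gap from a parametric error distribution. Schiopu-Kratina, Liu, Alvo and Bergeron [16] avoid that distribution by imputing from the other subjects.

Let $Z_{ij}$ be the standardized $j$th gap of subject $i$, let $f_{ij}$ be its weight, and let $I^{obs}_{ij}$ indicate that it is complete. After two sums are interchanged, the empirical estimating function of [16] reads

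$$\hat g^{obs}_{n,1}=\sum_j\sum_i\big(f_{ij}-\bar f^{\,cen}_j\big)Z_{ij}I^{obs}_{ij}. \tag{1.1}$$

Here $\bar f^{\,cen}_j$ is the average weight of the censored $j$th gaps, or zero if there are none. The imputation therefore divides the gaps into classes, according to the occasion $j$, and centres the weights within each class. When the errors have a common distribution, the standard centring is over the gaps still at risk, as in the rank tests of [20]. The classes remain to be chosen.

Two choices are in use. The first is by occasion, as in (1.1) and in [15]. It gives a partial likelihood in the sense of [5], but it never compares an early gap with a late one. This matters for a covariate such as the body mass index in the simulations of [16], which follows the same trend in all subjects.

The second choice puts all gaps in one class, as for modulated renewal processes [4, 12] and the accelerated gap times model [17]. It uses all the information. However, the weight and censoring level of a gap then depend on other gaps in its own class, and the usual martingale argument fails; see [7], [14] and Section X.1 of [1]. The theory that replaces this argument is asymptotic [10, 12, 13].

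Formula (1.1) thus suggests a question that we have not found in the literature. *Which divisions of the gaps into classes keep the conditional argument exact, and how little information can such a division lose?*

### 1.2. Our contribution

Theorem 3.1 answers the first part. A partition is exact if and only if its classes can be numbered so that each subject passes through them in strictly increasing order. This allows diagonal classes, such as those numbered below.

| | gap 1 | gap 2 | gap 3 |
|---|---|---|---|
| first group of subjects | 1 | 2 | 3 |
| second group | 2 | 3 | 4 |
| third group | 3 | 4 | 5 |

Class 3 compares first, second and third gaps, taken from different subjects. The staggering is done in the analysis and requires no change to the study. With many groups, it recovers all the information to first order (Proposition 4.2).

Our main result, Theorem 4.1, answers the second part. The least possible loss is asymptotic to $3(\pi^2AB^2n)^{1/3}$, out of a total information proportional to $n$. Equal groups lose at least order $n^{1/2}$, whereas groups whose sizes follow a squared sine attain the minimum. Theorem 5.1 applies the construction to tests.

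Section 2 sets up the model, and Section 3 identifies the exact partitions. Section 4 measures their loss. Section 5 contains the tests and a numerical example, and Section 6 discusses related work and limitations. The longer proofs are in the appendices.

## 2. The model and basic assumptions

### 2.1. Model assumptions and examples

Subject $i$ has event times $0=S_{i0}<S_{i1}<\cdots$, gaps $Y_{ij}=S_{ij}-S_{i,j-1}$ and censoring time $C_i$. Let $\tau_i=\min\{j:C_i\le S_{ij}\}$. The $\sigma$-field $\mathcal G_{ij}$ is generated by $C_i$, the first $j$ gaps and the covariates of the first $j+1$ gaps. As in [16],

$$Z_{ij}(\theta)=\frac{Y_{ij}-\mu_{ij}(\theta)}{V_{ij}(\theta)},$$

where $\mu_{ij}$ and $V_{ij}>0$ are known functions of $\theta$ and of the history observed at $S_{i,j-1}$. Unless $\theta$ is displayed, everything is evaluated at the true value $\theta_0$.

**Assumption (I).** The subjects are independent and $\tau_i<\infty$ a.s. Each $Z_{ij}$ is independent of $\mathcal G_{i,j-1}$, and all have the same unknown continuous distribution function $F$.

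We assume (I) throughout. It requires no moments, and covariates may depend on earlier gaps in any way. The $Z_{ij}$ with $j>\tau_i$ play no part, and may be taken to be artificial draws from $F$.

**Example 2.1.** The accelerated gap times model of [17] satisfies (I) with $V_{ij}=\mu_{ij}$, if the gaps are continuous and censoring is independent. The simulation model of [16] also satisfies (I), apart from its truncation of the gaps at one day.

Put $w_{ij}=(C_i-S_{i,j-1}-\mu_{ij})/V_{ij}$ for $j\le\tau_i$, and $w_{ij}=-\infty$ otherwise. This censoring level is $\mathcal G_{i,j-1}$-measurable. Writing $u=(i,j)$, we observe

$$I_u^{obs}=I\{Z_u\le w_u\},\qquad R_u(z)=I\{z\le\min(Z_u,w_u)\}.$$

Each gap has a weight $h_{ij}(z)\in\mathbb R^p$, which is a known measurable function of $z$, $\theta$ and the history observed at $S_{i,j-1}$. The choice $h_{ij}(z)=zf_{ij}$ corresponds to (1.1).

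Let $\Lambda=-\log(1-F)$. For identically distributed subjects, put $r_j(z)=ER_{1j}(z)$ and $r=\sum_jr_j$. Integrals in $z$ are over $\{r>0\}$, and $0/0=0$. The following conditions are used only where stated.

**Condition 2.1.** The subjects, with their weights, are identically distributed, $E\tau_1<\infty$, and $\sum_j\int E[R_{1j}|h_{1j}|^2]\,d\Lambda<\infty$.

**Condition 2.2.** For a nonrandom $m\ge2$, each subject has at most $m$ complete gaps a.s.

**Condition 2.3.** There is a nonrandom $H$ with $|h_{ij}(z)|\le H(z)$ and $\int H^2d\Lambda<\infty$.

Condition 2.2 corresponds to $(T2)$ of [16]. It gives $F(w_{ij})=0$ a.s. for $j>m$, so these gaps are a.s. never at risk at the residual of another gap. Under this condition we partition only the gaps with $j\le m$.

### 2.2. Estimating functions centred within classes

Let $\mathcal K$ be a nonrandom partition of the indices $(i,j)$. The risk set of a class $K$ at $z$ is $\mathcal R_K(z)=\{v\in K:R_v(z)=1\}$. Let $\bar h_K(z)$ be the average of $h_v(z)$ over this set. Writing "ave" for an arithmetic mean, we define

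$$g_{\mathcal K}=\sum_{K\in\mathcal K}\sum_{u\in K}\{h_u(Z_u)-\bar h_K(Z_u)\}I_u^{obs}, \tag{2.1}$$

$$W_{\mathcal K}(\beta)=\prod_{K\in\mathcal K}\ \prod_{u\in K:\,I_u^{obs}=1}\frac{\exp\{\beta^\top h_u(Z_u)\}}{\operatorname{ave}_{v\in\mathcal R_K(Z_u)}\exp\{\beta^\top h_v(Z_u)\}}. \tag{2.2}$$

Both use only observed data. Formally, (2.2) is the stratified partial likelihood ratio for the hazards $\exp(\beta^\top h_u)\,d\Lambda$, and (2.1) is its score at $\beta=0$. A true likelihood ratio has expectation at most one, which leads to the next definition.

**Definition 2.1.** The partition $\mathcal K$ is *exact* if $EW_{\mathcal K}(\beta)\le1$ for all $\beta$, all weights and all models satisfying (I). When only $m$ occasions are partitioned, the models must also satisfy Condition 2.2.

## 3. Exact partitions

**Definition 3.1.** A *schedule* is a partition whose classes can be numbered $K_1,K_2,\dots$ so that, for every $i$, the number $t_{ij}$ of the class containing $(i,j)$ is strictly increasing in $j$.

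For a schedule, let $\mathcal H_t$ be generated by all the $\mathcal G_{i0}$ and by the $\mathcal G_{ij}$ with $t_{ij}\le t$. Give each class as many slots as it has members. Fill them with its complete gaps, in increasing order of residual, and leave the remaining slots empty. Number all slots $s=1,2,\dots$, class by class.

For a filled slot, let $u_s$ be its gap, let $z_s=Z_{u_s}$, and let $\mathcal R_s$ be the risk set of its class at $z_s$. An empty slot has $z_s=\infty$ and is omitted from sums and products. If slot $s$ belongs to $K_t$, put

$$\mathcal A_s=\mathcal H_{t-1}\vee\sigma(z_1,\dots,z_s,u_1,\dots,u_{s-1}).$$

These $\sigma$-fields increase with $s$.

**Theorem 3.1.**

*(a) For a schedule, $\mathcal R_s$ and the weights $h_v(z_s)$, $v\in\mathcal R_s$, are $\mathcal A_s$-measurable. On $\{z_s<\infty\}$, the gap $u_s$ is uniform on $\mathcal R_s$ given $\mathcal A_s$. Consequently every schedule is exact.*

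*(b) Every exact partition of $\{1,\dots,n\}\times\{1,\dots,m\}$ is a schedule.*

*Proof.* (a) The members of $K_t$ belong to different subjects, and all their predecessors lie in earlier classes. Hence their levels and weights are $\mathcal H_{t-1}$-measurable. By (I), their residuals are i.i.d. given $\mathcal H_{t-1}$, and a.s. distinct. The identity

$$\mathcal R_s=\{v\in K_t:w_v\ge z_s\}\setminus\{u_1,\dots,u_{s-1}\}$$

gives the measurability.

For $v,v'\in K_t$, interchanging $Z_v$ and $Z_{v'}$ preserves the conditional law of the residuals of $K_t$. On $\{v,v'\in\mathcal R_s\}$ it leaves the generators of $\mathcal A_s$ unchanged, and it interchanges the events $\{u_s=v\}$ and $\{u_s=v'\}$. So $u_s$ is conditionally uniform. The partial products of (2.2) then form a nonnegative martingale with mean one, and Fatou's lemma gives exactness.

(b) Draw an arrow $K\to K'$, allowing $K=K'$, if some gap in $K$ precedes a gap of the same subject in $K'$. If there is no directed cycle, a topological ordering shows that $\mathcal K$ is a schedule.

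Otherwise take a shortest cycle $K_1\to\cdots\to K_q\to K_1$, with indices modulo $q$. For each $l$, choose $v_l\in K_l$ preceding $v'_{l+1}\in K_{l+1}$ in the same subject. Then $v'_l\ne v_l$. This is clear if $q=1$, and for $q\ge2$ equality would give an arrow $K_{l-1}\to K_{l+1}$ and a shorter cycle.

Let $Y_{ij}=1+Z_{ij}/(2m)$ with independent uniform $Z_{ij}$ on $(0,1)$, and let $C_i=m+\frac12$. Each subject has exactly $m$ complete gaps. Take $p=1$ and $\beta=\log2$. Give $v'_{l+1}$ the weight $\chi_l=I\{Z_{v_l}>\frac12\}$, and give all other gaps weight zero.

Write $N_l=|K_l|$. If $v'_l$ has weight one and rank $k$ in its class, the factor of that class in (2.2) is

$$W_l=2\prod_{a=1}^k\frac{N_l-a+1}{N_l-a+2}=1+\frac2{N_l+1}\sum_{v\in K_l\setminus\{v'_l\}}\Big(I\{Z_v>Z_{v'_l}\}-\frac12\Big).$$

Thus $E(W_l-1)=0$ and $E[\chi_l(W_l-1)]=1/\{4(N_l+1)\}$. The pairs $(\chi_l,W_l)$ are independent, and

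$$W_{\mathcal K}(\beta)=\prod_{l=1}^q\{1+\chi_{l-1}(W_l-1)\}.$$

Expand the product over subsets of $\{1,\dots,q\}$. A nonempty proper subset contains some $l$ without $l+1$, so its term has mean zero. Therefore $EW_{\mathcal K}(\beta)=1+\prod_l\{4(N_l+1)\}^{-1}>1$. ∎

## 4. The loss of information

### 4.1. General results

In this section we assume Condition 2.1. Define

$$e=r^{-1}\sum_jE[R_{1j}h_{1j}],\qquad X_u=R_u(h_u-e),\qquad d_j=EX_{1j}.$$

These are functions of $z$, and $\sum_jd_j=0$. With $M_u(z)=I\{Z_u\le z\}I_u^{obs}-\int_{-\infty}^zR_u\,d\Lambda$, put

$$g_n^*=\sum_u\int(h_u-e)\,dM_u,\qquad J=\sum_j\int E[X_{1j}X_{1j}^\top]\,d\Lambda .$$

The function $g_n^*$ is our benchmark. It is the familiar efficient score for $\beta$ when $\Lambda$ is unknown, and the linear approximation to the single-class statistic in [12] and [17]. It is the efficient score for $\theta$ when the weights are the derivatives of the log hazard in $\theta$. For example, if $V_{ij}$ is free of $\theta$ and $F$ has a smooth hazard $\lambda$, these weights are $-f_{ij}\lambda'(z)/\lambda(z)$, where $f_{ij}=V_{ij}^{-1}\partial\mu_{ij}/\partial\theta$. The proofs below use only the definition of $g_n^*$.

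The *loss* of a schedule is $L(\mathcal K)=\operatorname{tr}(nJ-\operatorname{var}g_{\mathcal K})$. When $p=1$, the ratio $L/J$ expresses it as a number of subjects. Write $X_K=\sum_{u\in K}X_u$ and $R_K=\sum_{u\in K}R_u$.

**Proposition 4.1.** *The function $g_n^*$ is a sum of $n$ i.i.d. vectors with mean zero and covariance $J$. For every schedule, $Eg_{\mathcal K}=0$ and*

$$L(\mathcal K)=E|g_n^*-g_{\mathcal K}|^2=\sum_{K\in\mathcal K}\int E\Big[\frac{|X_K|^2}{R_K}\Big]d\Lambda. \tag{4.1}$$

*Proof.* Given $\mathcal H_{t-1}$, the class $K=K_t$ is an ordinary censored sample. Its $M_u$ are therefore orthogonal martingales in $z$, with predictable variations $\int R_u\,d\Lambda$ ([1], Section II.4). Since $\sum_{u\in K}R_u(h_u-\bar h_K)=0$, its contributions to $g_{\mathcal K}$ and to $g_n^*-g_{\mathcal K}$ are

$$\sum_{u\in K}\int(h_u-\bar h_K)\,dM_u\qquad\text{and}\qquad\sum_{u\in K}\int\frac{X_K}{R_K}\,dM_u .$$

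Both have conditional mean zero, and the same identity shows that they are uncorrelated. Their covariances add to $\sum_{u\in K}\int E[X_uX_u^\top]\,d\Lambda$. The second has mean square $\int E[|X_K|^2/R_K]\,d\Lambda$.

Contributions of different classes are orthogonal, because they are martingale differences for $(\mathcal H_t)$. Their series converge in $L^2$ by Condition 2.1, and summing gives (4.1). The case $n=1$ gives the first assertion. ∎

For classes formed by occasion, (4.1) and the Cauchy–Schwarz inequality give

$$L\ge n\sum_j\int|d_j|^2r_j^{-1}\,d\Lambda.$$

A fixed fraction of the information is thus lost unless all $d_j$ vanish. If the weights depend only on $j$ and $z$, then $g_{\mathcal K}=0$ and everything is lost. Staggering removes this loss to first order, with no bound on the number of events.

**Proposition 4.2.** *Let $t_{ij}=\lceil iT/n\rceil+j-1$, where the integers $T$ satisfy $T\to\infty$ and $T/n\to0$. Then $L(\mathcal K)=o(n)$, and $n^{-1/2}g_{\mathcal K}\to N(0,J)$ in distribution.*

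*Proof.* Put $\ell_n(z)=n^{-1}\sum_KE[|X_K|^2/R_K]$. By Cauchy–Schwarz, $\ell_n\le\sum_jE|X_{1j}|^2$, which is integrable. It suffices to show that $\ell_n(z)\to0$ wherever $\sum_jE[R_{1j}|h_{1j}|^2]$ is finite.

At such a point, $\ell_n^{1/2}$ is a seminorm in the weights, bounded by $(\sum_jE[R_{1j}|h_{1j}|^2])^{1/2}$. Truncating the weights, and recomputing $e$, we may assume that $|X_u|\le MR_u$ for a constant $M$. Then $\ell_n\le Mn^{-1}\sum_KE|X_K|$.

Fix $q$ and let $\varepsilon_q=\sum_{j>q}r_j$. Gaps with $j>q$ contribute at most $M^2\varepsilon_q$ to this bound. Each group of subjects has size $n/T+O(1)$. For $q\le t\le T$, the sum over the remaining gaps of $K_t$ therefore has a mean of norm at most $M\varepsilon_qn/T+O(1)$, since $\sum_jd_j=0$. Its variance is $O(n/T)$. At most $2q$ other classes contain such gaps, and each contains $O(n/T)$ of them.

Hence $\limsup\ell_n\le2M^2\varepsilon_q$, and we let $q\to\infty$. The normal limit follows from Proposition 4.1. ∎

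### 4.2. The least possible loss

We now add Conditions 2.2 and 2.3. Consider the inner product $\langle U,U'\rangle=\int U^\top U'\,r^{-1}d\Lambda$, with norm $\|\cdot\|$. For $1\le l<m$ and $\delta\in[1,\infty)^{m-1}$, put

$$D_l=\sum_{j>l}d_j,\qquad D(\delta)=\sum_l\delta_lD_l .$$

With $\sigma_j^2(z)=E|X_{1j}(z)-d_j(z)|^2$, define

$$A=\min_\delta\|D(\delta)\|^2,\qquad B=\int\frac{\sum_j\sigma_j^2}{r}\,d\Lambda,\qquad c_*=\min_{j\le m}\int\sigma_j^2\,d\Lambda. \tag{4.2}$$

These constants are finite because $|X_u|\le2HR_u$. The first minimum is attained because the $D(\delta)$ form a translate of a finitely generated cone. The constant $A$ measures the trend of the weights across occasions, and $B$ is the cost of centring one large balanced class.

Let $\Phi(x)=x-\sin(2\pi x)/(2\pi)$, the distribution function of the density $2\sin^2(\pi x)$ on $[0,1]$. For $T>0$, the *sine schedule* is

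$$t_{ij}=\big\lceil T\Phi^{-1}(i/n)+\delta_1+\cdots+\delta_{j-1}\big\rceil. \tag{4.3}$$

It is a schedule because every $\delta_l\ge1$.

**Theorem 4.1.** *Assume Conditions 2.1–2.3, and let $L_n^*$ be the smallest loss among all exact partitions.*

*(a) For every $n$, $\;L_n^*\ge(4Ac_*^2\,n)^{1/3}$.*

*(b) If $\delta$ and $\kappa>0$ are fixed and $T\sim\kappa n^{1/3}$, the sine schedule satisfies*

$$n^{-1/3}L(\mathcal K)\to B\kappa+4\pi^2\|D(\delta)\|^2\kappa^{-2}.$$

*(c) If $D_1,\dots,D_{m-1}$ are linearly independent for $\|\cdot\|$, then $A$, $B$ and $c_*$ are positive, and*

$$n^{-1/3}L_n^*\to3\,(\pi^2AB^2)^{1/3}.$$

*The sine schedule attains this limit when $\delta$ is the minimizer in (4.2) and $\kappa=2(\pi^2A/B)^{1/3}$.*

The proof is in Appendix A.

**Remark 4.1.** Suppose only that $c_*>0$. By (a) and (b), $L_n^*$ has exact order $n^{1/3}$ if $A>0$, and is $o(n^{1/3})$ if $A=0$. The best $\delta$ and $\kappa$ depend on the unknown law. The choice $\delta_l=\kappa=1$ does not, and it always has loss $O(n^{1/3})$.

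**Remark 4.2.** Equal groups do not reach this order in case (c). With $T\le n$ equal groups, the first class contains about $n/T$ first gaps and nothing else, so it costs at least a multiple of $n/T$. Every class costs at least $c_*$, by Lemma A.1. The loss is therefore at least of order $n^{1/2}$.

The next example verifies the hypotheses for the short study with exponential errors in [16], under the null hypothesis of no covariate effect and no within-subject correlation.

**Example 4.1.** Let the gaps be i.i.d., each equal to $y_0>0$ plus an exponential variable. Let $C_i=C$, with $my_0<C\le(m+1)y_0$ and $m\ge2$. Take $Z_{ij}=Y_{ij}$ and $h_{ij}=x(S_{i,j-1})$, where $x$ is bounded, and is continuous and strictly monotone on $[0,C]$. Conditions 2.1–2.3 hold, because $\Lambda(C)<\infty$.

Suppose that $x$ increases; otherwise change its sign. The function $D_l$ vanishes for $z\ge C-ly_0$, and equals $d_{l+1}$ just below that point. Every gap at risk at $z$ starts by time $C-z$. First gaps start at zero, and $r_1\ge r/m$. Hence, for $z$ just below $C-ly_0$,

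$$e(z)\le m^{-1}x(0)+(1-m^{-1})\,x(C-z)<x(ly_0).$$

Gap $l+1$ starts after $ly_0$, so $D_l(z)>0$ there. The supports of the $D_l$ thus have distinct right endpoints in $(y_0,C)$, which proves linear independence.

## 5. Tests and numerical illustration

### 5.1. Tests valid at every sample size

Take a schedule and a probability measure $\Pi$ on $\mathbb R^p$, and compute (2.2) at a trial value $\theta$. By Theorem 3.1 and Markov's inequality,

$$\Big\{\theta:\int W_{\mathcal K}(\beta;\theta)\,\Pi(d\beta)<1/\alpha\Big\}$$

contains $\theta_0$ with probability at least $1-\alpha$. This region is conservative. The following test of $\theta=\theta_0$ removes the conservatism in the limit. Let $n\ge3$ and $\varepsilon=\alpha n^{-1/8}$.

**Step 5.1.** Split the subjects into a pilot group of size $n_0=\lceil n^{1/3}\rceil$ and a main group of size $n_1=n-n_0$. Give each group a sine schedule, with all $\delta_l=1$ and $T$ the cube root of its size. For $v\in\mathcal R_s$, put

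$$\xi_s(v)=h_v(z_s)-\operatorname{ave}_{v'\in\mathcal R_s}h_{v'}(z_s),\qquad\Sigma_s=\operatorname{ave}_{v\in\mathcal R_s}\xi_s(v)\xi_s(v)^\top.$$

**Step 5.2.** Compute $\hat J=n_0^{-1}\sum_s\Sigma_s$ from the pilot group, and accept if it is singular. In the main group, put

$$\eta_s(v)=(n_1\hat J)^{-1/2}\xi_s(v),\qquad G_s=\sum_{l\le s}\eta_l(u_l),\qquad\Gamma_s=\sum_{l\le s}\operatorname{ave}_{v\in\mathcal R_l}\eta_l(v)\eta_l(v)^\top.$$

**Step 5.3.** Let $\psi(x,\Gamma)=\varepsilon+P(|x+\zeta|^2>q_n)$, where $\zeta\sim N(0,(1+2\varepsilon)I_p-\Gamma)$ and $q_n$ is defined by $\psi(0,0)=\alpha$. Reject if $W^*\ge1/\alpha$, where

$$W^*=\prod_{s:\ \Gamma_s\le(1+\varepsilon)I_p}\frac{\psi(G_s,\Gamma_s)}{\operatorname{ave}_{v\in\mathcal R_s}\psi(G_{s-1}+\eta_s(v),\Gamma_s)}. \tag{5.1}$$

**Theorem 5.1.** *Under (I) alone, this test has level at most $\alpha$ for every $n\ge3$. Suppose also that Conditions 2.1–2.3 hold, the weights are bounded and $J$ is nonsingular. Then, with probability tending to one, the test rejects exactly when*

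$$g_n^{*\top}(nJ)^{-1}g_n^*>\chi^2_{p,1-\alpha}.$$

*The same agreement holds under every contiguous sequence of alternatives.*

The proof is in Appendix B. Since $\varepsilon$ decreases slowly, we make no claim about the power of this particular test in small samples.

### 5.2. A numerical illustration

Let $Y_{ij}=3+Z_{ij}$, with $Z_{ij}$ uniform on $(0,1)$, and let $C_i=8$. Each subject has two complete gaps, which we compare with the Wilcoxon weights $h_{ij}(z)=(-1)^j(1-z)$. Classes formed by occasion retain no information. Here $J=2/3$ and $A=B=1/6$, so the best exact partition loses the equivalent of

$$L_n^*/J\sim\tfrac34(\pi^2n)^{1/3}\approx1.61\,n^{1/3}\ \text{subjects}.$$

The loss can also be computed for finite $n$. Consider a class of size $N$ in which the numbers of first and second gaps differ by $\Delta$. Given $R_K(z)=k\ge1$, the risk set is a simple random sample. For $N\ge2$, the conditional mean of $X_K^2/R_K$ is therefore

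$$(1-z)^2\Big\{\frac{k\Delta^2}{N^2}+\Big(1-\frac{\Delta^2}{N^2}\Big)\frac{N-k}{N-1}\Big\}.$$

Average over the binomial law of $R_K(z)$ and integrate against $dz/(1-z)$. The cost of the class is

$$\frac{N(N+4)+(2N+5)\Delta^2}{6(N+1)(N+2)},$$

which is also correct for $N=1$.

For $n=50$, take diagonal classes with group sizes $1,2,4,5,6,7,7,6,5,4,2,1$. The loss is $3.37$ out of $nJ=33.3$, so about 90% of the information is retained. The asymptotic formula for $L_n^*$ gives $3.95$.

## 6. Comparisons and conclusion

The methods of [3] and [11] need an error distribution for the imputation. The method of [16] needs a conditional independence assumption on the censored gap, and its guarantees are asymptotic. We use neither, but (I) is stronger than a specification of two conditional moments. A common intercept and the overdispersion parameter are absorbed in $F$, so we do not estimate them. The loss computed for occasion classes applies to (2.1). The function (1.1) leaves occasions without censoring uncentred.

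Compared with [15], staggered classes keep an exact partial likelihood and reduce the loss from order $n$ to order $n^{1/3}$. This uses the common error distribution, which stratification by occasion does not require. Compared with [12] and [17], they keep the first-order information and add finite-sample validity. Test martingales built from risk sets are known for one event per subject [18, 19]. To our knowledge, Theorem 3.1(b), the efficient schedules and Theorem 4.1 are new.

Several ingredients are borrowed. The argument within one class is that of [5]. Diagonal layering serves a similar purpose in multi-antenna coding [6]. The squared sine is the density of least Fisher information on an interval [2, 8], and the tangent in Appendix A.4 comes from the classical proof of Wirtinger's inequality. The test (5.1) combines the products of [18] with the conditional rejection probabilities discussed in [9], and with Lindeberg's replacement argument.

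Our lower bound concerns partitions fixed in advance. It does not cover classes chosen from the data, or finite-sample procedures of other kinds. We have treated scores and tests, and have not proved limit theorems for roots of $g_{\mathcal K}(\theta)$.

We conclude that a gap time analysis can have both an exact partial likelihood and full first-order efficiency. When the weights show a trend across occasions, in the sense of Theorem 4.1(c), the price is of order $n^{1/3}$ subjects, and no fixed exact partition improves on the constant of the sine schedule.

## Appendix A: Proof of Theorem 4.1

### A.1. The cost of one class

The members of a class of a schedule are independent. Its term in (4.1) therefore depends only on $k=(k_1,\dots,k_m)$, where $k_j$ counts its $j$th gaps. Call this term $c(k)$, and put

$$N=\sum_jk_j,\qquad\bar d=\sum_jk_jd_j,\qquad\bar r=\sum_jk_jr_j,\qquad b(k)=\int\frac{|\bar d|^2}{\bar r}\,d\Lambda .$$

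For $\|U\|<\infty$, let $\nu_j=\int|U|^2r_jr^{-2}d\Lambda$, so that $\sum_j\nu_j=\|U\|^2$.

**Lemma A.1.** *For $k\ne0$, the following hold.*

*(i) $c(k)\ge c_*$.*

*(ii) $0\le c(k)-b(k)\le56\int H^2d\Lambda$. If $N\to\infty$ and every $k_j/N\to1/m$, then $c(k)-b(k)\to B$.*

*(iii) $b(k)\ge\|\bar d\|^2/\max_jk_j$. If all $k_j>0$, then $b(k)\le\|\bar d\|^2/\min_jk_j$.*

*(iv) For every real $\phi$, $\;b(k)\ge\sum_jk_j\{2\phi\langle U,d_j\rangle-\phi^2\nu_j\}$.*

*Proof.* (i) Use $R_K\le N$ and $E|X_K|^2\ge\sum_jk_j\sigma_j^2$.

(ii) Fix $z$ with $\bar r>0$. Put $\gamma=\bar d/\bar r$ and $\tilde X=X_K-\gamma R_K$. Expanding the square gives

$$E\frac{|X_K|^2}{R_K}=\frac{|\bar d|^2}{\bar r}+E\frac{|\tilde X|^2}{R_K}.$$

The vector $\tilde X$ has mean zero and is a sum of independent terms with $|X_u-\gamma R_u|\le4HR_u$. Hence $E|\tilde X|^2\le16H^2\bar r$, and the event $\{R_K\ge\bar r/2\}$ contributes at most $32H^2$ to the last expectation. Its complement has probability at most $\exp(-\bar r/8)$, by Chernoff's bound, and there $|\tilde X|^2/R_K\le8H^2\bar r$. Since $8\bar r\exp(-\bar r/8)<24$, the bound follows.

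In the stated limit, $\bar r/N\to r/m$ and $\gamma\to0$, so $E|\tilde X|^2/\bar r\to\sum_j\sigma_j^2/r$. For each $\varepsilon>0$, the probability that $|R_K/\bar r-1|>\varepsilon$ decays exponentially in $N$, while $|\tilde X|\le4HN$. Thus $E[|\tilde X|^2/R_K]$ has the same limit. Dominated convergence gives the second assertion.

(iii) Use $r\min_jk_j\le\bar r\le r\max_jk_j$.

(iv) Integrate the inequality $|\bar d|^2/\bar r\ge2y^\top\bar d-\bar r|y|^2$, with $y=\phi U/r$. ∎

Because $\sum_jd_j=0$, summation by parts gives, for any numbers $y_1,\dots,y_m$,

$$\sum_jy_jd_j=\sum_l(y_{l+1}-y_l)D_l. \tag{A.1}$$

Assign a multiplier $\phi(t)$ to class $t$, sum (iv) over the classes, and regroup the terms by subject. By (A.1), a subject whose gaps lie in classes $t_1<\cdots<t_m$ contributes

$$Q=2\sum_l\langle U,D_l\rangle\{\phi(t_{l+1})-\phi(t_l)\}-\sum_j\nu_j\phi(t_j)^2. \tag{A.2}$$

Let $D^*=D(\delta^*)$ attain $A$. Optimality gives $\langle D^*,D_l\rangle\ge0$, with equality when $\delta_l^*>1$. Therefore

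$$\langle D^*,D_l\rangle\ge0,\qquad\sum_l\langle D^*,D_l\rangle=A. \tag{A.3}$$

### A.2. Proof of part (a)

By Theorem 3.1 it suffices to consider a schedule, with nonempty classes numbered $1,\dots,T$. Take $U=D^*$ and $\phi(t)=4(t-T/2)/T^2$, so that $|\phi|\le2/T$. By (A.2) and (A.3), every subject has $Q\ge8A/T^2-4A/T^2$. Thus $L\ge4An/T^2$. Lemma A.1(i) gives $L\ge c_*T$, and so $L^3\ge4Ac_*^2n$. ∎

### A.3. Proof of part (b)

Let $\varphi(x)=2\sin^2(\pi x)$ on $[0,1]$, and zero elsewhere. Its derivative is Lipschitz on $\mathbb R$, and

$$\varphi'(x)^2=8\pi^2\varphi(x)\cos^2(\pi x). \tag{A.4}$$

Put $\ell_j=\delta_1+\cdots+\delta_{j-1}$ and $y_t=n\varphi(t/T)/T$. Since $n/T^3=O(1)$, the counts in class $t$ satisfy, uniformly in $t$,

$$k_{tj}=n\int_{(t-1-\ell_j)/T}^{(t-\ell_j)/T}\varphi+O(1)=y_t-\frac n{T^2}\Big(\ell_j+\frac12\Big)\varphi'(t/T)+O(1).$$

By (A.1),

$$\Big\|\sum_jk_{tj}d_j+\frac n{T^2}\varphi'(t/T)D(\delta)\Big\|=O(1).$$

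By (A.4), both $k_{tj}-y_t$ and $\|\sum_jk_{tj}d_j\|$ are $O(1+y_t^{1/2})$. If $y_t$ exceeds a large constant, then $\min_jk_{tj}\ge y_t/2$, and Lemma A.1(ii) and (iii) bound the cost of the class. Otherwise its size is bounded, and so is its cost. The costs are thus uniformly bounded.

For fixed $x\in(0,1)$ and $t=\lceil xT\rceil$, we have $y_t\to\infty$ and $k_{tj}/y_t\to1$. The same parts of the lemma, with (A.4), give

$$c(k_t)\to B+8\pi^2\kappa^{-3}\|D(\delta)\|^2\cos^2(\pi x).$$

Only $O(1)$ nonempty classes have $t>T$. By bounded convergence, $L/T\to B+4\pi^2\kappa^{-3}\|D(\delta)\|^2$. ∎

### A.4. Proof of part (c)

Linear independence gives $A>0$. It also gives $\|d_j\|>0$, since $d_j=D_{j-1}-D_j$ with $D_0=D_m=0$. As $X_{1j}(z)=0$ when $Z_{1j}<z$, we have $\sigma_j^2\ge F|d_j|^2$. Hence $c_*>0$, and $B\ge c_*$ because $r\le m$.

Part (b) supplies the upper bound. For the lower bound, fix $\varepsilon\in(0,\frac12)$. The constants below may depend on $\varepsilon$.

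**Step A.1: large classes.** There is an $N_0$ such that

$$c(k)\ge(1-\varepsilon)\{B+b(k)\}\qquad\text{whenever }N\ge N_0. \tag{A.5}$$

Otherwise there would be a sequence with $N\to\infty$ and

$$\{c(k)-b(k)\}+\varepsilon b(k)<(1-\varepsilon)B.$$

Along it, $b(k)$ is bounded. By Lemma A.1(iii), (A.1) and linear independence, $k_{l+1}-k_l=O(N^{1/2})$ for every $l$. Lemma A.1(ii) then gives $c(k)-b(k)\to B$, a contradiction. We call a class *large* if $N\ge N_0$.

**Step A.2: the choice of $U$.** By linear independence there is a $U_0$ with $\langle U_0,D_l\rangle=1$ for all $l$. Put $U=(1-2\varepsilon)D^*+\eta U_0$, and let $a_l=\langle U,D_l\rangle$ and $a=\sum_la_l$. By (A.3), for a sufficiently small $\eta>0$,

$$a_{\min}:=\min_la_l>0,\qquad a\ge(1-2\varepsilon)A,\qquad\|U\|^2\le(1-\varepsilon)a. \tag{A.6}$$

**Step A.3: the multipliers.** Take a schedule attaining $L_n^*$, and number its large classes $1,\dots,T'$ in their original order. Let $T=T'+T_0$, where $T_0\ge1$ is a constant to be chosen. Put

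$$\omega=(1-\varepsilon)\pi/T,\qquad\phi(t)=2\omega\tan\{\omega(t-T/2)\}\quad(0\le t\le T).$$

Then $\phi'=2\omega^2+\phi^2/2$, and $\bar\phi=\max|\phi|$ is a constant multiple of $1/T$. Choose $T_0$ so that $a\bar\phi\le\varepsilon a_{\min}$ whenever $T\ge T_0$.

Consider a subject whose gaps all lie in large classes $t_1<\cdots<t_m$. Let $\Delta=\phi(t_m)-\phi(t_1)$, and let $y$ be the minimum of $\phi^2$ on $[t_1,t_m]$. Then

$$\phi(t_{l+1})-\phi(t_l)\ge2\omega^2+y/2,\qquad\phi(t_j)^2\le y+2\bar\phi\Delta .$$

Split the first sum in (A.2) in the proportions $\varepsilon$ and $1-\varepsilon$. By (A.6),

$$Q\ge2\varepsilon a_{\min}\Delta+(1-\varepsilon)a(4\omega^2+y)-(1-\varepsilon)a(y+2\bar\phi\Delta)\ge4(1-\varepsilon)a\omega^2 .$$

**Step A.4: summation.** By part (b) and Lemma A.1(i), the optimal schedule has $O(n^{1/3})$ nonempty classes. Hence $T=O(n^{1/3})$, and only $O(n^{1/3})$ subjects have a gap outside the large classes.

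Sum Lemma A.1(iv) over the large classes. Each exceptional subject contributes $O(1/T)$ in absolute value, and their total is $O(n^{1/3}/T)=o(n/T^2)$. Step A.3 applies to all other subjects. So, for large $n$,

$$\sum_{t\le T'}b(k_t)\ge(1-2\varepsilon)^4\,\frac{4\pi^2An}{T^2}.$$

By (A.5) and the inequality of arithmetic and geometric means,

$$L_n^*+BT_0\ge(1-2\varepsilon)^5\Big(\frac{BT}2+\frac{BT}2+\frac{4\pi^2An}{T^2}\Big)\ge(1-2\varepsilon)^5\,3(\pi^2AB^2n)^{1/3}.$$

Divide by $n^{1/3}$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

## Appendix B: Proof of Theorem 5.1

### B.1. The level

Condition on the pilot group, which is independent of the main group. The matrix $\Gamma_s$ is $\mathcal A_s$-measurable. By Theorem 3.1(a), each factor of (5.1) has conditional mean one given $\mathcal A_s$. Hence $EW^*\le1$, and Markov's inequality gives the level.

### B.2. The estimated information

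Consider either group, and let $N$ be its size. Put $x_s=h_{u_s}(z_s)-e(z_s)$ and $\bar x_s=E[x_s\mid\mathcal A_s]$. Then

$$\Sigma_s=E[x_sx_s^\top\mid\mathcal A_s]-\bar x_s\bar x_s^\top.$$

Here $\bar x_s$ is $X_K/R_K$ evaluated at $z_s$, and the complete residuals of $K$ have compensator $\int R_K\,d\Lambda$. So $E\sum_s|\bar x_s|^2$ equals the loss (4.1), which is $O(N^{1/3})$.

The sum of the terms $x_sx_s^\top-E[x_sx_s^\top\mid\mathcal A_s]$ consists of at most $mN$ bounded martingale differences, and is $O_P(N^{1/2})$. Grouped by subject, $\sum_sx_sx_s^\top$ is a sum of $N$ bounded i.i.d. matrices with mean $J$. Therefore

$$N^{-1}\sum_s\Sigma_s=J+O_P(N^{-1/2}).$$

Let $G$ and $\Gamma$ be the final values of $G_s$ and $\Gamma_s$. It follows that $\Gamma-I_p=O_P(n^{-1/6})=o_P(\varepsilon)$. By Proposition 4.1, and since $n_0=o(n)$,

$$G=(nJ)^{-1/2}g_n^*+o_P(1). \tag{B.1}$$

### B.3. The rejection region

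With probability tending to one, $\hat J\ge J/2$ and $(1-\varepsilon)I_p\le\Gamma\le(1+\varepsilon)I_p$. We work on this event. All filled slots then enter (5.1), and $|\eta_s(v)|=O(n^{-1/2})$ uniformly.

By Gaussian convolution, $\psi(x,\Gamma_{s-1})$ is the mean of $\psi(x+\zeta',\Gamma_s)$ over $\zeta'\sim N(0,\Gamma_s-\Gamma_{s-1})$. This vector has the same first two moments as $\eta_s(v)$ for uniform $v\in\mathcal R_s$. The third derivatives of $\psi(\cdot,\Gamma_s)$ are $O(\varepsilon^{-3/2})$, because the smoothing covariance is at least $\varepsilon I_p$. Since $\psi\ge\varepsilon$, Taylor's formula shows that the denominator for slot $s$ equals

$$\psi(G_{s-1},\Gamma_{s-1})\{1+O(\varepsilon^{-5/2}n^{-3/2})\}.$$

There are at most $mn$ factors, and $\varepsilon^{-5/2}n^{-1/2}=O(n^{-3/16})=o(\varepsilon)$. The product telescopes to

$$\alpha W^*=\psi(G,\Gamma)\{1+o(\varepsilon)\}.$$

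Now $q_n\to q=\chi^2_{p,1-\alpha}$, and the final smoothing covariance is at most $3\varepsilon I_p$. Fix $\gamma>0$. If $|G|>q^{1/2}+\gamma$, a Gaussian tail bound gives $\psi(G,\Gamma)=1+\varepsilon-o(\varepsilon)$, so the test rejects for large $n$. If $|G|<q^{1/2}-\gamma$, then $\psi(G,\Gamma)=o(1)$, so it accepts.

By (B.1), $G$ is asymptotically standard normal. Letting $\gamma\to0$ proves the agreement under $\theta_0$, and contiguity transfers it to the alternatives. ∎
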